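\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\LocatePeaks}{\textsc{LocatePeaks}}
\newcommand{\OneTone}{\textsc{OneTone}}
\newcommand{\Improve}{\textsc{Improve}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\est}{est}
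\DeclareMathOperator{\score}{score}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Super-resolution with Approximation Ratio $1+\eps$ in Every Dimension:\\
An Efficient Approximation Scheme and Its Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A super-resolution algorithm reads a few noisy samples of a sum of $k$ tones with
separated frequencies in $\R^d$, and returns $k$ tones. When the frequencies lie on a
grid, sparse Fourier transforms fit the signal within $1+\eps$ times the noise level.
Off the grid, the known fast algorithms lose a constant factor in one dimension and a
$\poly(d)$ factor in general. Jin, Liu and Song asked whether this loss can be removed.

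We show that it can, in every dimension and under arbitrary $L^2$ noise. For any fixed
$\gamma>0$, and up to polylogarithmic factors, our algorithm takes
$k^{1+\gamma}\poly(d/\eps)$ non-adaptive samples, runs in
$k^{1+\gamma}\poly(d)\cdot 2^{\wt O(1/\eps)}$ time, and needs a duration of
$\poly(d/\eps)$ times the inverse separation. In constant dimension it takes
$k\cdot\poly(1/\eps)$ time, again up to polylogarithmic factors. We also show that the
exponential factor is needed in high dimension: under the randomized Exponential Time
Hypothesis, it cannot be lowered to $2^{\eps^{-1/2+c}}$ for any $c>0$, even for one tone.
The main step is a structure theorem: the peaks of the spectrum of an arbitrary signal
lie close to a few affine subspaces of dimension $\wt O(1/\eps)$, and these subspaces
can be learned from samples.
\end{abstract}

\section{Introduction}

An imaging system with a finite aperture sees a collection of point sources only through
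a bounded piece of their Fourier transform. Super-resolution is the task of recovering
the sources from noisy measurements of that piece. When nothing is known about the noise,
the natural goal is the one used in regression: the returned sources should explain the
measurements about as well as the true sources do.

We work in the model of Price and Song \cite{ps15} and of Jin, Liu and Song
\cite{jls23}. An algorithm may sample, at points of its choice in $[0,T]^d$, a signal
\[
 x(t)=x^*(t)+g(t),\qquad x^*(t)=\sum_{i\in[k]}v_i\,e^{2\pi\ii f_i^\top t}.
\]
The frequencies lie in $[-F,F]^d$ and have pairwise Euclidean distances at least $\eta$.
The parameters $k,F,\eta$ are known, and $g$ is any square-integrable function. Write
$\|y\|_T^2=T^{-d}\int_{[0,T]^d}|y|^2$. For a small parameter $\delta>0$, the
\emph{noise level} is
\[
 \N^2:=\|g\|_T^2+\delta\sum_{i\in[k]}|v_i|^2 .
\]
The output is a sum $x'$ of at most $k$ tones, and its \emph{approximation ratio} is
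$\|x'-x\|_T^2/\N^2$.

In the discrete model, sparse Fourier transforms reach the ratio $1+\eps$
\cite{hikp12,ik14,k16}. In the continuous model, \cite{ps15} reaches a constant for
$d=1$, and \cite{jls23} reaches $O(d^5)$ in time exponential in $d$. The difference
matters at low signal-to-noise ratio. A guarantee with ratio $C$ is met by the zero
output as soon as the noise carries a $1/C$ fraction of the energy. A guarantee with
ratio $1+\eps$ remains informative when the noise is much stronger than the signal.
The first open problem of \cite{jls23} is the following.
\begin{center}
\it Can off-grid frequencies be recovered efficiently with approximation ratio $1+\eps$?
\end{center}
We answer it, and we determine the price of the accuracy up to the power of $1/\eps$ in
the exponent. Table~\ref{tab} gives a comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
{\bf Refs} & {\bf Dimension} & {\bf Ratio} & {\bf Duration $T\eta$} & {\bf Running time}\\\hline
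\cite{ps15} & $1$ & $O(1)$ & $1$ & $k$\\\hline
\cite{jls23} & any & $O(d^5)$ & $d^{4.5}+d^{1.5}k^{1-1/d}$ & $k\,(d\log(k/\delta))^{O(d)}$\\\hline
Theorem~\ref{thm:main} & constant & $1+\eps$ & $\poly(1/\eps)$ & $k\poly(1/\eps)$\\\hline
Theorem~\ref{thm:main} & any & $1+\eps$ & $d^{4.5}\poly(1/\eps)$ & $k^{1+\gamma}\poly(d)\,2^{\wt O(1/\eps)}$\\\hline
\end{tabular}
\caption{Signal estimation by $k$ tones under arbitrary $L^2$ noise. Polylogarithmic
factors are omitted, and $\gamma>0$ is any constant.}\label{tab}
\end{table}

\subsection{Our results}

For $\eps,\delta\in(0,1/2)$, put
\[
 \mathcal P:=\eps^{-1}\log\frac{kd}{\eps\delta},\qquad
 \mathcal E:=(1/\eps)^{O(\min\{d,\ \eps^{-1}\log^{16}(1/\eps)\})}.
\]
Thus $\mathcal E\le 2^{\wt O(1/\eps)}$ in every dimension, and
$\mathcal E=\poly(1/\eps)$ in constant dimension.

\begin{theorem}[Signal estimation]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every
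$\gamma\in(0,1)$. If $T\ge\eta^{-1}d^{4.5}\mathcal P^{C/\gamma}$, then a randomized
algorithm takes at most
\[
 \mathcal S=k\cdot\min\{k^{\gamma},\mathcal P^{O(d)}\}\cdot\poly(d,\mathcal P,\log(2+FT))
\]
non-adaptive samples, runs in time $\mathcal S\cdot\mathcal E$, and outputs a sum $x'$ of
at most $k$ tones such that, with probability at least $0.9$,
\[
 \|x'-x\|_T^2\le(1+\eps)\,\N^2 .
\]
\end{theorem}

The algorithm is not told the noise level, and the guarantee holds for every
decomposition $x=x^*+g$. It therefore competes with the best separated $k$-tone
approximation of an arbitrary signal. As far as we know, this is new even for $d=1$ among
algorithms whose time is polynomial in $k$ and $\log(FT)$. The individual tones are also
recovered with no loss in the dimension.

\begin{corollary}[Tone estimation]\label{cor:tone}
With probability at least $0.9$, every true tone with $|v_i|\ge C\N$ is matched by an
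output tone with $|v_i'-v_i|=O(\N)$ and $\|f_i'-f_i\|_2=O(\N/(T|v_i|))$. The constants
are absolute.
\end{corollary}

The number of samples is polynomial in $1/\eps$. The running time cannot be.

\begin{theorem}[Hardness]\label{thm:hard}
Let $k=1$, $T=F=1$ and $\delta=\eps$, and let $x$ be an explicitly given polynomial of
degree four. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm attains the ratio
$1+\eps$ with probability $0.9$ in time $\poly(d/\eps)$. Under the randomized Exponential
Time Hypothesis, none does so in time $\poly(d)\cdot2^{\eps^{-1/2+c}}$, for any constant
$c>0$.
\end{theorem}

\noindent{\bf Discussion.}
With one tone there is no separation condition, so a longer duration does not avoid
Theorem~\ref{thm:hard}. The problem thus has an approximation scheme of the form
$h(\eps)\poly(k,d)$, but no fully polynomial one. Our bounds leave the power of $1/\eps$
in $\log h(\eps)$ between $1/2$ and $1$. We have not optimized the polynomial factors. In
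particular, our duration has a larger power of $\log(k/\delta)$ than \cite{jls23} needs
for tone estimation alone.

\subsection{Related works}

\noindent{\bf Super-resolution.}
Much of the literature studies the least duration that permits stable recovery of the
parameters \cite{cf14,m15,hk15,cm21}. Frequency recovery with polynomial dependence on $d$
is obtained in \cite{hk15,c21,kklz26}. The most recent of these works, by Kalavasis,
Kothari, Li and Zampetakis, measures the noise by its largest modulus at the queried
points and bounds the error of each large tone. It does not give a ratio close to one.

\medskip\noindent{\bf Interpolation without a gap.}
In one dimension, signals with no frequency gap can be interpolated with a constant ratio
by an output with more than $k$ tones \cite{ckps16,gss22,ccsw26}. When the frequencies
are given, the problem is linear and the ratio $1+\eps$ is available \cite{cp19}. For us
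the difficulty is the choice of the frequencies.

\medskip\noindent{\bf Agnostic learning.}
Two works outside the Fourier literature are closest to ours in technique. Bakshi et
al.\ \cite{bbk25} find the product state closest to a $d$-qubit state in time
$d^{\poly(1/\eps)}$; see \cite{cc26} for matrix product states. They sweep through the
qubits while maintaining a small cover of the good prefixes, in the spirit of
\cite{gl89,km93}. They also prove hardness by embedding tensor optimization. A tone is a
product function, and we borrow both of these plans. Diakonikolas et al.\ \cite{dkk24}
reduce the dimension of Gaussian learning problems by using the top eigenspace of the
influence matrix of a smoothed function. We use an analogue of that matrix on the cube.
Our structure theorem for peaks connects the two ideas, and makes the exponent of $d$
independent of $\eps$.

\subsection{Our techniques}

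\subsubsection{One tone}

\noindent{\bf The obstacles.}
For $k=1$ and $\|x\|_T=1$, we must maximize $|\wh x(f)|^2$ up to an additive $\eps$, and
the maximum may be as small as $\eps$. The phase of a single sample is then mostly noise,
so the voting procedures of \cite{ps15,jls23} do not apply. A rough location of $f$ is
not enough either, because a ball of constant radius has a net of size $2^{\Omega(d)}$.

\medskip\noindent{\bf Our approach.}
Suppose that $u$ is roughly located near a maximizer $f$. We demodulate $x$ by $u$ and
apply a mild noise operator. The resulting function has polylogarithmic total influence.
On the coordinates of low influence, the equation $\nabla|\wh x|(f)=0$ says that $f-u$ is
nearly proportional to a vector from a known ellipsoid of polylogarithmic trace. Hence
$f-u$ is close to a subspace of dimension $\wt O(1/\eps)$, which we can search.

The same statement produces the rough location. We add one coordinate at a time, and
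re-center after each step so that errors do not accumulate. A prefix of a maximizer need
not be a critical point, but Ekeland's variational principle \cite{e74} gives an almost
critical point near it.

\subsubsection{Many tones}

\noindent{\bf The obstacles.}
Two barriers are identified in \cite{jls23}. Hashing need not spread the noise evenly
over the bins, and a filter cannot be applied near the boundary of the window.

\medskip\noindent{\bf Our approach.}
We do not try to spread the noise. Each bin is solved up to $\eps$ times its own noise
energy, and these energies sum to at most $\|g\|_T^2$. As for the boundary, our hashing
map is a contraction on all signals and is nearly norm-preserving on the corrections that
we make. This forces it to preserve the inner product of such a correction with
\emph{any} signal. We can therefore score tones bin by bin and choose $k$ of them
greedily. Repeating this on the residual repairs the bins with collisions. The filters
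are flat windows as in \cite{hikp12,ps15,jls23}. We apply them after a Gaussian random
projection, which keeps their cost almost linear in $k$.

\section*{Roadmap}
Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:peaks}
proves the structure theorem and locates the peaks of the spectrum.
Section~\ref{sec:one} fits one tone with relative error. Section~\ref{sec:hash} builds
the hashing, and Section~\ref{sec:rec} proves Theorem~\ref{thm:main}.
Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}, and Section~\ref{sec:con} lists
open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We shift and rescale time so that the window is $\Q=[-1/2,1/2]^d$. From now on $F$ and
$\eta$ stand for $FT$ and $\eta T$, and in the algorithms we assume $F\ge2$. Let
$[n]=\{1,\dots,n\}$ and
\[
 e_f(t)=e^{2\pi\ii f^\top t},\qquad \ip xy=\int_\Q x\ov y,\qquad
 \|x\|^2=\ip xx,\qquad \wh x(f)=\ip x{e_f}.
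\]
We use the same notation on cubes of other dimensions. A \emph{tone} is a function
$ve_f$. With $\sinc\xi=\sin(\pi\xi)/(\pi\xi)$, we have
$\ip{e_f}{e_{f'}}=\prod_j\sinc(f_j-f_j')$. The function $\phi(s)=\sqrt{12}\,s$ has mean
zero and norm one on $[-1/2,1/2]$. Besides the Euclidean distance we use the metric
\[
 D(f,f')=\Big(\sum_j\min\{1,|f_j-f_j'|\}^2\Big)^{1/2}\le\|f-f'\|_2 .
\]
The symbols $\lesssim$, $\eqsim$ and $O(\cdot)$ hide absolute constants only. We may
assume that $\eps$ is below a small absolute constant. As in \cite{ps15,jls23}, the upper
bounds count operations on real numbers. Theorem~\ref{thm:hard} concerns ordinary
finite-precision algorithms.

\subsection{Basic facts}

\begin{fact}[Tones]\label{fact:tones}
\begin{description}[itemsep=0pt]
\item[Part (a):] $1-\sinc^2\xi\le4\min\{1,\xi^2\}$, and
$|\ip{e_f}{e_{f'}}|\le\min\{e^{-D(f,f')^2},\ \|f-f'\|_2^{-1}\}$.
\item[Part (b):] $\E_{t\in\Q}|h^\top t|^{2n}\le(n\|h\|_2^2)^n$ for $h\in\R^d$ and
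integers $n\ge1$.
\item[Part (c):] If $y=ve_f-v'e_{f'}$, then
$\|y\|^2\eqsim|v-v'|^2+(|v|^2+|v'|^2)\min\{1,\|f-f'\|_2^2\}$. Moreover
$|y|\lesssim\sqrt d\,\|y\|$ on $2\Q$.
\end{description}
\end{fact}

\begin{proof}
We have $\sinc\xi\ge1-\pi^2\xi^2/6$. Also $|\sinc\xi|\le e^{-\pi^2\xi^2/6}$ for
$|\xi|\le1$, and $|\sinc\xi|\le1/(\pi|\xi|)$ always. Hence $|\sinc\xi|$ is at most both
$e^{-\min\{1,\xi^2\}}$ and $(1+\xi^2)^{-1/2}$, which gives (a). Part (b) is Khintchine's
inequality. For (c), which also appears in \cite{ps15,jls23}, let
$s=\ip{e_f}{e_{f'}}\in[-1/4,1]$. Then
$\|y\|^2=\frac{1+s}2|v-v'|^2+\frac{1-s}2|v+v'|^2$, and
$1-s=\frac12\|e_f-e_{f'}\|^2\eqsim\min\{1,\|f-f'\|_2^2\}$ by (a) and (b). Finally,
$|y|\le|v-v'|+|v'|\min\{2,2\pi\sqrt d\,\|f-f'\|_2\}$ on $2\Q$.
\end{proof}

\begin{fact}[Median of means]\label{fact:mom}
From $O(\theta^{-2}\log(2/\zeta))$ independent copies of a complex random variable $Y$,
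one can estimate $\E Y$ within $\theta(\E|Y|^2)^{1/2}$ with probability $1-\zeta$. The
second moment need not be known.
\end{fact}

\begin{fact}[Markov's inequality for polynomials]\label{fact:markov}
A real polynomial $q$ of degree at most $n$ satisfies
$\max_{[-1,1]}|q'|\le n^2\max_{[-1,1]}|q|$.
\end{fact}

\section{Locate peaks}\label{sec:peaks}

Throughout this section, $\|x\|\le1$ and $|x|\le1/\eps$. We establish the following
guarantee.

\begin{theorem}[\LocatePeaks]\label{thm:peaks}
The procedure {\LocatePeaks} takes $\poly(d,1/\eps,\log(F/\zeta))$ non-adaptive samples,
runs in $\mathcal E\cdot\poly(d,1/\eps,\log(F/\zeta))$ time, and outputs at most $4/\eps$
frequencies. With probability $1-\zeta$, for every $f^*\in[-F,F]^d$ with
$|\wh x(f^*)|^2\ge\eps$, some output $f'$ satisfies
\[
 \|f'-f^*\|_2\le\eps^{-2}\qquad\text{and}\qquad|\wh x(f')|^2\ge|\wh x(f^*)|^2-\eps .
\]
\end{theorem}

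\subsection{Definitions}

Let $c_0$ be a small absolute constant, to be fixed in Section~\ref{sec:peaks_proof}, and
set
\[
 \Lambda=\ln(1/\eps),\qquad\beta_0=c_0\Lambda^{-2},\qquad R=4\Lambda/\beta_0,\qquad
 \tau=\eps\beta_0^2/R^2 .
\]
We take $\eps$ so small that $\sqrt\eps\le\beta_0\le10^{-3}$. The constants in
Lemmas~\ref{lem:flat} and~\ref{lem:structure} do not depend on $c_0$.

\begin{definition}[Prefix amplitude]
For $n\in[d]$ and $f\in\R^n$, let $X_n(f)=\int x(t,\cdot)\ov{e_f(t)}\dd t$, where $t$
ranges over the first $n$ coordinates. This is a function of the other $d-n$ coordinates.
Let $A_n(f)=\|X_n(f)\|$.
\end{definition}

The function $A_n$ is continuous, and $A_d=|\wh x|$. By the Cauchy--Schwarz inequality,
the prefixes of any $f\in\R^d$ satisfy $1\ge A_1(f_{\le1})\ge\dots\ge A_d(f)$.

\begin{definition}[Peak]
For $\beta\in\{0,\beta_0\}$, let $\Delta_\beta(f,f')=\beta D(f,f')+\eps\|f-f'\|_2$. A
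point $f\in\R^n$ is a \emph{$\beta$-peak} of $A_n$, of \emph{height} $a=A_n(f)$, if
$a\ge\sqrt\eps$ and
\[
 A_n(f')\le a\,e^{\Delta_\beta(f,f')}\qquad\text{for all }f'\in\R^n .
\]
\end{definition}

To such a peak we attach the unit vector $\psi=X_n(f)/a$, the function
$y(t)=\ip{x(t,\cdot)}\psi$ of $n$ variables, and $\Phi=\re\wh y$. Then $\|y\|\le1$,
$|\wh y|\le A_n$ everywhere, and $\wh y(f)=a$. The definition of a peak gives
\begin{equation}\label{eq:grad}
 \|\nabla\Phi(f)\|_2\le(\beta+\eps)\,a .
\end{equation}

\subsection{Basic properties of peaks}

\begin{lemma}[Packing]\label{lem:pack}
Suppose that $M$ points of $\R^n$ have $A_n^2\ge3\eps/8$, and that
$|\ip{e_f}{e_{f'}}|\le\eps/8$ for every two of them. Then $M\le4/\eps$.
\end{lemma}
\begin{proof}
The Gram matrix of the $M$ exponentials has norm at most $1+M\eps/8$. Applying this to
each slice of $x$ gives $3M\eps/8\le\sum_fA_n(f)^2\le1+M\eps/8$.
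\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
If $A_n(f^0)\ge\sqrt\eps$, then $A_n$ has a $\beta$-peak $f$ with $A_n(f)\ge A_n(f^0)$
and $\Delta_\beta(f,f^0)\le\Lambda$.
\end{lemma}
\begin{proof}
The function $A_n(\cdot)e^{-\Delta_\beta(\cdot,f^0)}$ is continuous and vanishes at
infinity. Let $f$ maximize it. Comparing with $f^0$ and using $A_n\le1$ gives both
inequalities. Comparing with any $f'$ and using the triangle inequality shows that $f$ is
a peak.
\end{proof}

The next lemma bounds the curvature at a peak in terms of its height, which may be much
smaller than $\|x\|$.

\begin{lemma}[Flatness]\label{lem:flat}
Let $f$ be a $\beta$-peak of height $a$, and let $\|h\|_2\le1$. Then
\[
 A_n(f+h)\ge a\big(1-(\beta+\eps)\|h\|_2-O(\Lambda^4)\|h\|_2^2\big).
\]
\end{lemma}
\begin{proof}
Let $\varphi(s)=\Phi(f+sh/\|h\|_2)$. Since $f$ is a peak, $|\varphi|\le2a$ on $[-1,1]$.
By Cauchy--Schwarz and Fact~\ref{fact:tones}(b), $|\varphi^{(l)}|\le(2\pi\sqrt l)^l$ for
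every $l\ge1$. Take $l=\lceil\Lambda\rceil$, and let $q$ be the Taylor polynomial of
$\varphi$ at $0$ of degree $l-1$. On $[-1,1]$, both $|\varphi-q|$ and $|\varphi''-q''|$
are at most
\[
 (2\pi\sqrt l)^l/(l-2)!\le e^{-l}\le a,
\]
where the first step holds because $\eps$ is small. So $|q|\le3a$ on $[-1,1]$. Two uses
of Fact~\ref{fact:markov} give $|\varphi''|\le(3l^4+1)a$ there. The lemma follows from
Taylor's formula, \eqref{eq:grad} and $A_n\ge\Phi$.
\end{proof}

\subsection{The structure theorem}

Let $\mathsf E_j$ denote averaging over the coordinate $t_j$, and let
$\mathsf L_jy=\mathsf E_j[\phi(t_j)y]$.

\begin{definition}[Influences around a center]\label{def:inf}
Fix $n\in[d]$ and a center $u\in\R^n$. Let $\rho=(1+R^{-2})^{-1/2}$, and let
$\mathsf S=\prod_{j\le n}(\rho\,\mathrm{Id}+(1-\rho)\mathsf E_j)$ be the noise operator
on the first $n$ coordinates. For $i,j\in[n]$, put
\[
 \wt x=\mathsf S(x\,\ov{e_u}),\qquad I_j=\|\wt x-\mathsf E_j\wt x\|^2,\qquad
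 \Gamma_{ij}=\re\ip{\mathsf L_i\wt x}{\mathsf L_j\wt x}.
\]
A set $J\subseteq[n]$ and a subspace $V\subseteq\R^n$ are \emph{adapted to $u$} if
$I_j\le\tau$ for all $j\notin J$, the space $V$ contains the coordinate vectors indexed
by $J$, and $h^\top\Gamma h\le\tau$ for all unit vectors $h\perp V$.
\end{definition}

The matrix $\Gamma$ is positive semidefinite, and $\Gamma_{jj}\le I_j$. Decompose
$x\ov{e_u}=\sum_{S\subseteq[n]}x_S$ by the mutually orthogonal projections
$\prod_{j\in S}(\mathrm{Id}-\mathsf E_j)\prod_{j\in[n]\setminus S}\mathsf E_j$. Since
$s\rho^{2s}\le\sum_{i\ge1}\rho^{2i}=R^2$ for every integer $s\ge0$, we obtain
\begin{equation}\label{eq:trace}
 \operatorname{tr}\Gamma\le\sum_jI_j=\sum_S|S|\rho^{2|S|}\|x_S\|^2\le R^2 .
\end{equation}
Thus there is an adapted pair with $\dim V=O(R^2/\tau)=O(\Lambda^{16}/\eps)$.

\begin{lemma}[Peaks lie near a subspace]\label{lem:structure}
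Let $(J,V)$ be adapted to $u$. Let $f$ be a $\beta$-peak of $A_n$ of height $a$, with
$D(f,u)\le R$. Then:
\begin{description}[itemsep=0pt]
\item[Property I:] $\sum_{j\notin J}(f_j-u_j)^2\le R^2$.
\item[Property II:] $\dist(f-u,V)\lesssim\beta+\beta_0\sqrt\eps/a$, in the Euclidean
distance.
\end{description}
\end{lemma}

\begin{proof}
Replacing $x$ by $x\ov{e_u}$, we may assume $u=0$. Let $\psi,y,\Phi$ be attached to $f$.
The operator $\mathsf S$ is self-adjoint and invertible. Whenever $D(f',0)\le R$,
Fact~\ref{fact:tones}(a) gives
\begin{equation}\label{eq:inverse}
 \|\mathsf S^{-1}e_{f'}\|^2=\prod_{j\le n}\big(1+R^{-2}(1-\sinc^2f_j')\big)\le e^4 .
\end{equation}

{\bf Step 1: one coordinate.}
Fix $j\notin J$, and let $f^{(j)}$ be $f$ with its $j$-th coordinate set to zero.
Integrating $y\,\ov{e_{f^{(j)}}}$ over all variables except $t_j$ gives a function of one
variable. Write it as $\alpha_j+z_j(t_j)$, where $\alpha_j=\wh y(f^{(j)})$ and $z_j$ has
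mean zero. For every mean-zero function $\omega$ of one variable,
\begin{equation}\label{eq:test}
 \ip{z_j}\omega=\ip x{\omega(t_j)\,e_{f^{(j)}}\otimes\psi}
 =\rho^{-1}\ip{\wt x}{\omega(t_j)\,(\mathsf S^{-1}e_{f^{(j)}})\otimes\psi}.
\end{equation}
The test function on the right has mean zero in $t_j$, so we may replace $\wt x$ by
$\wt x-\mathsf E_j\wt x$. By \eqref{eq:inverse} and $\rho^{-1}e^2\le9$, it follows that
$\|z_j\|\le9\sqrt\tau\le a/100$.

On the line through $f$ in direction $j$, the function $\wh y$ equals
$\alpha_j\sinc\xi+\wh z_j(\xi)$, where $\xi$ is the $j$-th coordinate. In particular,
\begin{equation}\label{eq:line}
 a=\alpha_j\sinc f_j+\wh z_j(f_j),
\end{equation}
and so $|\alpha_j\sinc f_j|\ge0.99a$. Since $|\alpha_j|\le1$, this gives
$|f_j|\le1/(0.99\pi a)\le\eps^{-1/2}$. The peak property now gives
$|\alpha_j|\le ae^{\beta+\sqrt\eps}\le1.01a$. Therefore $|\sinc f_j|\ge0.98$, and
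$|f_j|\le1/2$. Together with $D(f,0)\le R$, this proves Property~I.

{\bf Step 2: a vector in a thin ellipsoid.}
For $j\notin J$ put $b_j=\sinc(f_j)\ip{z_j}\phi$. The function $\mathsf L_j\wt x$ does
not depend on $t_j$, and
$\mathsf E_j\mathsf S^{-1}e_f=\sinc(f_j)\,\mathsf S^{-1}e_{f^{(j)}}$. So \eqref{eq:test}
with $\omega=\phi$ gives
\[
 b_j=\rho^{-1}\ip{\mathsf L_j\wt x}{(\mathsf S^{-1}e_f)\otimes\psi}.
\]
The second argument is now the same for all $j$. A unit vector $h\perp V$ vanishes on
$J$, and by \eqref{eq:inverse} it satisfies
\begin{equation}\label{eq:ellipsoid}
 \Big|\sum_{j\notin J}h_jb_j\Big|\le9\Big\|\sum_jh_j\mathsf L_j\wt x\Big\|
 =9\sqrt{h^\top\Gamma h}\le9\sqrt\tau .
\end{equation}

{\bf Step 3: stationarity.}
Let $\chi(\xi)=-\sinc'(\xi)/\sinc(\xi)=\sum_{l\ge1}2\xi/(l^2-\xi^2)$. For $|\xi|\le1/2$
we have $|\chi(\xi)|\ge|\xi|$ and $\chi(\xi)=\frac{\pi^2}3\xi+O(|\xi|^3)$. For
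$j\notin J$, Equation~\eqref{eq:line} gives
\[
 \alpha_j\sinc'(f_j)=-a\chi(f_j)+O(\sqrt\tau|f_j|).
\]
Moreover,
\[
 \wh z_j{}'(f_j)=-2\pi\ii\int s\,z_j(s)e^{-2\pi\ii f_js}\dd s
 =-\tfrac{\pi\ii}{\sqrt3}\,b_j+O(\sqrt\tau|f_j|),
\]
where the last step replaces the exponential by $\sinc f_j$, from which it differs by
$O(|f_j|)$. Adding these two equations and taking real parts,
\begin{equation}\label{eq:stat}
 \partial_j\Phi(f)=-a\chi(f_j)+\tfrac\pi{\sqrt3}\im b_j+O(\sqrt\tau|f_j|).
\end{equation}
Since $|b_j|\le9\sqrt\tau$, we first get $a|f_j|\lesssim|\partial_j\Phi(f)|+\sqrt\tau$.
Hence $a|f_j|^3\lesssim|\partial_j\Phi(f)|+\sqrt\tau|f_j|$. We can thus linearize $\chi$
in \eqref{eq:stat}:
\[
 \tfrac{\pi^2}3\,af_j=\tfrac\pi{\sqrt3}\im b_j
 +O\big(|\partial_j\Phi(f)|+\sqrt\tau|f_j|\big).
\]
Multiply by $h_j$, for a unit vector $h\perp V$, and sum over $j\notin J$. By
\eqref{eq:ellipsoid}, \eqref{eq:grad}, Property~I and Cauchy--Schwarz,
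\[
 a\,|h^\top f|\lesssim\sqrt\tau+(\beta+\eps)a+R\sqrt\tau .
\]
Finally, $R\sqrt\tau=\beta_0\sqrt\eps$ and $\eps\le\beta_0\sqrt\eps/a$. This proves
Property~II.
\end{proof}

\subsection{Locating single coordinates}

The coordinates in $J$ may be far from the center. We locate them by a one-dimensional
search through dyadic scales, in the style of \cite{ags03}.

\begin{lemma}[Coordinate lists]\label{lem:coord}
Let $F'=F+2\Lambda/\eps$. With $\poly(d,1/\eps,\log(F/\zeta))$ non-adaptive samples and
time, one can compute sets $\Xi_1,\dots,\Xi_d\subset\R$ of size $O(\eps^{-3/2})$ such
that the following holds with probability $1-\zeta$. For all $n$ and all
$f\in[-F',F']^n$ with $A_n(f)\ge\sqrt\eps$, each $f_j$ is within distance $1$ of $\Xi_j$.
\end{lemma}

\begin{proof}
Fix $j$. Split $[-1/2,1/2]$ into $2^l$ equal intervals, let $I$ be a random one, and
define
\[
 W_l(\xi)=\E_{I,\,(t_i)_{i\ne j}}\big|\E_{t_j\in I}\,x(t)e^{-2\pi\ii\xi t_j}\big|^2 .
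\]
By Cauchy--Schwarz, $W_l(f_j)\ge W_0(f_j)\ge A_n(f)^2\ge\eps$. Measuring phases from the
midpoint of $I$ shows that $\sqrt{W_l}$ is $\pi2^{-l}$-Lipschitz. Let
$M=\lceil8/\sqrt\eps\rceil$, and consider the grid $(2^l/M)\Z$. A grid point nearest to
$f_j$ has $W_l\ge0.64\eps$. By Parseval's identity on each $I$, applied to the $M$ cosets
of $2^l\Z$, the sum of $W_l$ over the grid is at most $M$.

Start at level $\lceil\log_2(4MF')\rceil$ with the single survivor $0$. At each lower
level $l$, take the grid points within $2^{l+1}/M$ of a survivor of level $l+1$. Estimate
$W_l$ at these points within $\eps/8$, and keep those whose estimate is at least
$\eps/2$. By induction, the nearest grid points to $f_j$ survive. Each level has at most
$8M/(3\eps)$ survivors. Let $\Xi_j$ be the survivors of level $0$.

If $t'$ is obtained from $t$ by resampling $t_j$ within $I$, then
$W_l(\xi)=\E[x(t)\ov{x(t')}e^{2\pi\ii\xi(t_j'-t_j)}]$. These sample locations do not
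depend on $\xi$. Fact~\ref{fact:mom}, with fresh samples at each level, finishes the
proof.
\end{proof}

\subsection{Algorithm, sample complexity and running time}

\noindent{\bf Procedure \LocatePeaks.}
Compute $\Xi_1,\dots,\Xi_d$, and let $\mathcal L_0$ contain the empty vector. For
$n=1,\dots,d$, do the following.
\begin{enumerate}[itemsep=1pt]
\item For each $u'\in\mathcal L_{n-1}$, take the center $u=(u',0)$. Estimate all $I_j$
and $\Gamma_{ij}$ within $\tau/(4d)$, keeping the estimated matrix symmetric. Let $J$
consist of the coordinates with estimated influence above $\tau/2$. Let $V$ be spanned by
their coordinate vectors and by the eigenvectors of the estimated matrix with eigenvalues
above $\tau/2$.
\item For each center, list a Euclidean $\eps$-net of
\[
 K_u=\Big\{f\in u+V:\ \dist(f_j,\Xi_j)\le1\text{ for }j\in J,\quad
 \sum_{j\notin J}(f_j-u_j)^2\le R^2\Big\}.
\]
\item Estimate $A_n^2$ within $\eps/8$ at all net points. \emph{Keep} those whose
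estimate is at least $\eps/2$.
\item Let $\mathcal L_n$ be a maximal set of kept points with pairwise $D$-distances at
least $R/4$.
\end{enumerate}
At the end, scan the kept points of step $n=d$ by decreasing estimate. Output each one
that has Euclidean distance at least $8/\eps$ from all earlier outputs.

\medskip
Suppose that all estimates are accurate. The estimated matrix is within $\tau/4$ of
$\Gamma$ in operator norm. So $(J,V)$ is adapted to $u$, and \eqref{eq:trace} gives
$\dim V\le\min\{d,8R^2/\tau\}$. Take an orthonormal basis of $V$ that contains the
coordinate vectors of $J$. A grid in this basis gives a net with $\poly(1/\eps)$ choices
per basis vector, hence with at most $\mathcal E$ points. By Fact~\ref{fact:tones}(a) and
Lemma~\ref{lem:pack}, each $\mathcal L_n$ and the output have at most $4/\eps$ points. The
procedure stops with an empty output if any of these size bounds, or the one in
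Lemma~\ref{lem:coord}, is violated. Its resource bounds therefore hold on every input.

It remains to produce the estimates. Given $t$, resample each of the first $n$
coordinates with probability $1-\rho$ and evaluate $x\ov{e_u}$. This is an unbiased
estimate of $\wt x(t)$. Resampling $t_j$ first gives unbiased estimates of
$\mathsf E_j\wt x(t)$ and, with a factor $\phi$, of $\mathsf L_j\wt x(t)$. All three have
modulus at most $2/\eps$. Products of conditionally independent copies at a uniform $t$
give unbiased estimates of $I_j$ and $\Gamma_{ij}$. Also,
\[
 A_n(f)^2=\E\big[x(t,s)\ov{x(t',s)}\,e_f(t'-t)\big]
\]
for independent uniform $t,t',s$. None of the sample locations depends on $u$ or $f$. We
use a fresh batch for Line~1 and for Line~3 at each $n$. The union bound over the net
costs a factor $\log\mathcal E\le\poly(1/\eps)$ in Fact~\ref{fact:mom}. This gives the
stated sample complexity and running time.

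\subsection{Performance guarantees}\label{sec:peaks_proof}

\begin{proof}[Proof of Theorem~\ref{thm:peaks}]
Assume that all estimates are accurate. Let $f\in[-F',F']^n$ be a $\beta$-peak of height
$a$, with $D(f,u)\le R$ for a center $u$ of step $n$. Orthogonal projection onto $u+V$
preserves the coordinates in $J$, and does not increase the distance to $u$ in the other
coordinates. By Lemmas~\ref{lem:structure} and~\ref{lem:coord}, the projection of $f$
lies in $K_u$, and some net point $f^\sharp$ satisfies
\begin{equation}\label{eq:net}
 \|f^\sharp-f\|_2\lesssim\beta+\beta_0\sqrt\eps/a\lesssim\beta_0 .
\end{equation}
Since $\Lambda^4\beta_0^2=c_0^2$, Lemma~\ref{lem:flat} gives $A_n(f^\sharp)\ge0.9a$ when
$c_0$ is small. So $f^\sharp$ is kept, and $\|f^\sharp-f\|_2\le1$.

Now fix $f^*$ as in the theorem. By Lemma~\ref{lem:exist}, $A_d$ has a $0$-peak $\bar f$
of height $\bar a\ge|\wh x(f^*)|$, with $\|\bar f-f^*\|_2\le\Lambda/\eps$. We claim that
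for every $n$, some point of $\mathcal L_n$ is within $D$-distance $R/2+1$ of
$\bar f_{\le n}$.

This is clear for $n=0$. If it holds for $n-1$, then some center $u$ of step $n$ has
$D(\bar f_{\le n},u)\le R/2+2$. As $A_n(\bar f_{\le n})\ge\sqrt\eps$,
Lemma~\ref{lem:exist} gives a $\beta_0$-peak $f$ with $D(f,\bar f_{\le n})\le R/4$ and
$\|f-\bar f_{\le n}\|_2\le\Lambda/\eps$. Then $f\in[-F',F']^n$ and $D(f,u)\le R$, so
$f^\sharp$ is kept. By maximality, $\mathcal L_n$ has a point within $D$-distance $R/4$
of $f^\sharp$. That point is within $R/4+1+R/4$ of $\bar f_{\le n}$, which proves the
claim.

In particular, some center of step $d$ is within $D$-distance $R$ of $\bar f$. Apply
\eqref{eq:net} to $\bar f$, now with $\beta=0$. Lemma~\ref{lem:flat} gives
\[
 A_d(\bar f^\sharp)^2\ge\bar a^2-O(\beta_0\eps^{3/2})-O(\Lambda^4\beta_0^2\eps)
 \ge\bar a^2-\eps/4,
\]
where the last step holds for small $c_0$. Some output $f'$ is within $8/\eps$ of
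$\bar f^\sharp$ and has an estimate at least as large. Hence
$|\wh x(f')|^2\ge\bar a^2-\eps/2$, and
$\|f'-f^*\|_2\le8/\eps+1+\Lambda/\eps\le\eps^{-2}$.
\end{proof}

\section{One tone with relative error}\label{sec:one}

Theorem~\ref{thm:peaks} has additive error. This suffices when the noise is a constant
fraction of the signal. When the noise is smaller, a Gauss--Newton iteration converges at
a rate that does not depend on $d$.

\begin{theorem}[\OneTone]\label{thm:one}
Let $|x|\le H$ for a known $H\ge2$, and let $\delta'\in(0,1/2)$. The procedure {\OneTone}
takes $\poly(d,1/\eps,\log\frac{FH}{\delta'\zeta})$ non-adaptive samples, runs in
$\mathcal E$ times such a polynomial, and outputs $O(\eps^{-1}\log(H/\delta'))$ tones.
For every tone $w^*$ with frequency $f^*\in[-F,F]^d$, with probability $1-\zeta$,
\[
 \|x-w\|\le(1+\eps)\|x-w^*\|+\delta'
\]
holds for $w=0$ or for an output tone $w$ whose frequency is within $O(\eps^{-2})$ of
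$f^*$.
\end{theorem}

Let $\mathcal T=\{\alpha+\ii h^\top t:\alpha\in\CC,\ h\in\R^d\}$. Under the inner product
$\re\ip\cdot\cdot$, this real vector space has the bounded orthonormal basis
$1,\ii,\ii\phi(t_1),\dots,\ii\phi(t_d)$. Let $\Pi$ be the orthogonal projection onto it.
If $w$ is a tone and $q\in\mathcal T$, then $we^q$ is a tone.

\medskip\noindent{\bf Procedure \OneTone.}
For each $\sigma\in\{H,H/2,H/4,\dots\}$ with $\sigma\ge\delta'$, do the following.
\begin{enumerate}[itemsep=1pt]
\item Run {\LocatePeaks} on $x_\sigma=\sigma^{-1}x\cdot\mathbf 1[|x|\le\sigma/\eps]$.
\item For each frequency $f$ that it returns, compute $v$ with
$|v-\wh x(f)|\le\eps\|x\|$. Output $w=ve_f$.
\item If $v\ne0$, repeat the following $O(\log(H/\delta'))$ times. Compute
$q\in\mathcal T$ within $\eps\|x/w-1\|$ of $\Pi(x/w-1)$, and replace $w$ by $we^q$.
Output the last $w$ as well.
\end{enumerate}
Lines 2 and 3 use Fact~\ref{fact:mom} with fresh uniform samples, so the resource bounds
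follow from Theorem~\ref{thm:peaks}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
It suffices to obtain the factor $1+O(\eps)$. If $\|x\|\le\delta'$, take $w=0$. Otherwise
consider a scale with $\|x\|\le\sigma\le2\|x\|$. Then $\|x_\sigma\|\le1$ and
$\int|x/\sigma-x_\sigma|\le\eps$. So $|\wh x|^2/\sigma^2$ and $|\wh{x_\sigma}|^2$ differ
by at most $2\eps$ everywhere.

Let $\mu=\|x-w^*\|$, so that $\mu^2\ge\|x\|^2-|\wh x(f^*)|^2$. If
$|\wh{x_\sigma}(f^*)|^2<\eps$, put $w_0=0$. Otherwise let $w_0$ be the tone of Line~2 at
the frequency promised by Theorem~\ref{thm:peaks}. By the identity
$\|x-ve_f\|^2=\|x\|^2-|\wh x(f)|^2+|v-\wh x(f)|^2$, in both cases
\[
 \|x-w_0\|^2\le\mu^2+21\eps\|x\|^2 .
\]
Let $c$ be a small absolute constant. If $\mu\ge c\|x\|$, then $w_0$ is good enough.

Suppose that $\mu<c\|x\|$. As $\wh x$ is continuous and vanishes at infinity, some tone
$w^\circ$ minimizes $\|x-w^\circ\|$ over all tones. Write $x=w^\circ(1+\nu)$. Then
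$\|w^\circ\|\|\nu\|\le\mu$ and $\|\nu\|\le2c$. Differentiating $\|x-w^\circ e^{sq}\|^2$
at $s=0$, for each $q\in\mathcal T$, shows that $\Pi\nu=0$. For small $\eps$ we have
$\|w_0-w^\circ\|\le3c\|x\|$. By Fact~\ref{fact:tones}(c), $w_0=w^\circ e^p$ for some
$p\in\mathcal T$ with $\|p\|\lesssim c$.

Consider an iterate $w=w^\circ e^p$ with $\|p\|\le1$. We have
\[
 x/w-1=-p+\nu+(e^{-p}-1+p)+\nu(e^{-p}-1).
\]
Since $|\re p|\le1$, we have $|e^{-p}-1|\lesssim|p|$, $|e^{-p}-1+p|\lesssim|p|^2$ and
$\|x/w-1\|\lesssim\|p\|+\|\nu\|$. By Fact~\ref{fact:tones}(b), the $L^4$ and $L^2$ norms
are equivalent on $\mathcal T$. Testing against unit vectors of $\mathcal T$ and using
H\"older's inequality, we see that the projections of the last two terms have norms
$O(\|p\|^2)$ and $O(\|\nu\|\|p\|)$. The next iterate is therefore $w^\circ e^{p^+}$ with
\[
 \|p^+\|\le O(\|p\|+\|\nu\|+\eps)\,\|p\|+O(\eps)\|\nu\| .
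\]
For small $c$ and $\eps$, induction gives $\|p\|\lesssim c$ and
$\|p^+\|\le\|p\|/2+O(\eps)\|\nu\|$ at every step. The last iterate then has
$\|w-w^\circ\|\le O(\eps)\mu+\delta'$, and so $\|x-w\|\le(1+O(\eps))\mu+\delta'$. Finally,
$\|w-w^*\|\lesssim c\|x\|$. By Fact~\ref{fact:tones}(c), the frequency of $w$ is within
$1$ of $f^*$.
\end{proof}

\section{Filter and hashing}\label{sec:hash}

\subsection{Parameters}

Let $C_1$ be a large and $c_1$ a small absolute constant. Set
\begin{gather*}
 \ell=\Big\lceil C_1\log\frac{kd}{\eps\delta}\Big\rceil,\qquad
 \kappa=\frac{c_1\eps^2}{d^2},\qquad L=\frac{\sqrt d\,\ell}\kappa,\qquad
 p=\frac{c_1\eps^2}\ell,\qquad P=\frac{64\ell^2}p,\\
 m=\min\Big\{d+1,\Big\lceil\frac{\gamma\ln(2k)}{\ln P}\Big\rceil\Big\},\qquad
 \alpha=\frac pm,\qquad B=\big\lceil8(2k/p)^{1/m}\big\rceil,\qquad
 Z=\frac{6d\ell^3}{\alpha\kappa}.
\end{gather*}
We project the frequencies to $m\le\ell$ dimensions and use $B$ bins along each axis. The
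number $p$ bounds the probability of each bad event, and $L$ is the distance beyond which
tones are nearly orthogonal. The duration in Theorem~\ref{thm:main} ensures that
\begin{equation}\label{eq:duration}
 \eta':=\eta/(8d^{1.5})\ \ge\ 16ZP^{1/\gamma}/p\ >\ 4L .
\end{equation}
We write $\negl$ for any quantity of modulus at most
$(kd/\eps)^{O(1)}2^{-\Omega(\ell)}$, with constants independent of $C_1$. Let
$\Q'=(1-\kappa)\Q$, and let $\ip\cdot\cdot_{\Q'}$ and $\|\cdot\|_{\Q'}$ refer to
Lebesgue measure on $\Q'$.

\subsection{Near-orthogonality}

A family $(h_i)$ is \emph{admissible} if each $h_i$ is a sum of at most two tones, and
frequencies from different members are at distance at least $L$. Its \emph{mass} is
$\mathcal M=\sum_i\|h_i\|^2$. The following inequality is of Ingham's type \cite{i36}.

\begin{lemma}\label{lem:orth}
Let $(h_i)$ be admissible, let $h=\sum_ih_i$, and let $Y$ be the sum of the moduli of all
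its coefficients. Then both $\|h\|^2$ and $\|h\|_{\Q'}^2$ are within
$\eps^2\mathcal M+2^{1-\ell}Y^2$ of $\mathcal M$.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of a sum of $\ell$ independent uniform points of
$[-\kappa/\ell,\kappa/\ell]^d$. Put $W_+=\mathbf 1_{(1+2\kappa)\Q}*\nu$ and
$W_-=\mathbf 1_{(1-3\kappa)\Q}*\nu$. Then
\[
 \mathbf 1_{(1-5\kappa)\Q}\le W_-\le\mathbf 1_{\Q'}\le\mathbf 1_\Q\le W_+
 \le\mathbf 1_{(1+4\kappa)\Q}.
\]
The Fourier transform of $\nu$ is $\prod_j\sinc^\ell(2\kappa\xi_j/\ell)$, whose modulus
is at most $2^{-\ell}$ for $\|\xi\|_2\ge L$. So the cross terms of $\int W_\pm|h|^2$
total at most $2^{1-\ell}Y^2$. By Fact~\ref{fact:tones}(c), the diagonal term
$\int W_\pm|h_i|^2$ differs from $\|h_i\|^2$ by at most
$O(d\kappa)\cdot O(d)\|h_i\|^2\le\eps^2\|h_i\|^2$.
\end{proof}

In particular, the Gram matrix of at most $k$ exponentials with $L$-separated frequencies
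has its spectrum in $[1/2,2]$.

\subsection{Construction of the filter}

Let $N=\lceil2B/\alpha\rceil$ and $M=\ell N$. Let $K$ be the multiple of
$(\sin(\pi N\xi)/(N\sin\pi\xi))^{2\ell}$ that has integral one over a period. The ratio
inside the power is at least $2/\pi$ for $|\xi|\le1/(2N)$, and has modulus at most
$1/(2N|\xi|)$ for $|\xi|\le1/2$. So the mass of $K$ outside $[-\alpha/B,\alpha/B]$ is at
most $4(\pi/8)^{2\ell}\le2^{-\ell}$. Define
\[
 G(\xi)=\int_{-1/(2B)}^{1/(2B)}K(\xi-s)\dd s=\sum_{|s|\le M}G_se^{2\pi\ii s\xi}.
\]
Then $G\ge0$, $|G_s|\le1$, and $\sum_{b\in\Z_B}G(\xi-b/B)=1$. Write $\|\cdot\|_\TT$ for
the $\ell_\infty$ distance to the nearest integer vector. We have $G(\xi)\ge1-2^{-\ell}$
if $\|\xi\|_\TT\le(\frac12-\alpha)/B$, and $G(\xi)\le2^{-\ell}$ if $\|\xi\|_\TT\ge1/B$.

\begin{definition}[Hashing]
Let $\Sigma\in\R^{m\times d}$ have independent centered Gaussian entries of standard
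deviation $1/(BZ)$, and let $\omega$ be uniform in $[0,1)^m$. For a \emph{bin}
$b\in\Z_B^m$ and $t\in\Q'$, put
\[
 U_by(t)=\sum_{s\in\{-M,\dots,M\}^m}G_{s_1}\cdots G_{s_m}\,
 e^{2\pi\ii s^\top(\omega-b/B)}\,y(t+\Sigma^\top s).
\]
For $j=1,2,3$, the \emph{$j$-core} of $b$ is the set of $f$ with
$\|\Sigma f+\omega-b/B\|_\TT\le(\frac12-j\alpha)/B$. The hashing is \emph{regular} if all
entries of $\Sigma$ have modulus at most $\ell/(BZ)$.
\end{definition}

On tones we have $U_be_f=\mathcal G_b(f)e_f$, where
$\mathcal G_b(f)=\prod_{l\le m}G((\Sigma f+\omega-b/B)_l)$. These multipliers are
nonnegative and sum to one over $b$. On the $1$-core of $b$ we have
$\mathcal G_b\ge1-m2^{-\ell}$.

The hashing is regular with probability at least $1-2md\,e^{-\ell^2/2}\ge1-p$. In that
case the choice of $Z$ has two consequences.
\begin{itemize}[itemsep=0pt]
\item We have $\|\Sigma^\top s\|_\infty\le\kappa/2$, so $U_by$ only reads $y$ inside $\Q$.
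\item If $\|\xi\|_2\le L$, then $\|\Sigma\xi\|_\infty\le\alpha/B$. So a frequency within
distance $L$ of the $j$-core lies in the $(j-1)$-core, for $j=2,3$.
\end{itemize}
For a given $t$, all $B^m$ values $U_by(t)$ are obtained by folding the summands modulo
$B$ and applying one FFT. The number of samples, and the time up to a factor
$\poly(d,\ell,1/\eps)$, is
\begin{equation}\label{eq:cost}
 (2M+1)^m\le(2k/p)P^m\le k\cdot\min\{k^\gamma,P^d\}\cdot\poly(\ell/\eps).
\end{equation}

\subsection{Probabilities of bad events}

\begin{lemma}[Isolation]\label{lem:iso}
Let $\mathcal F$ be an $\eta'$-separated set of at most $k$ frequencies, and let
$f\in\mathcal F$. With probability at least $1-7p$, the frequency $f$ is \emph{isolated}:
it lies in the $3$-core of a bin, and $\|\Sigma(f-f')\|_\TT>2/B$ for all other
$f'\in\mathcal F$.
\end{lemma}
\begin{proof}
The first condition fails with probability at most $6m\alpha=6p$. A Gaussian with
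standard deviation $\sigma$, reduced modulo one, has density at most $1+1/\sigma$. So a
frequency at distance $\lambda$ from $f$ violates the second condition with probability
at most
\[
 (4/B+4Z/\lambda)^m\le(8/B)^m+(8Z/\lambda)^m .
\]
The first terms sum to at most $p/2$. Let $\lambda_1\le\lambda_2\le\cdots$ be the
distances from $f$ to the other frequencies. We claim that
$\sum_j(\eta'/\lambda_j)^m\le P^{m/\gamma}$. If $m\le d$, this follows from
$k\le P^{m/\gamma}$. If $m=d+1$, a volume comparison gives $j\le(3\lambda_j/\eta')^d$,
and the sum is at most $3^m\sum_jj^{-1-1/d}\le6^m$. By \eqref{eq:duration}, the second
terms now sum to at most $(p/2)^m\le p/2$.
\end{proof}

\subsection{Performance guarantees}

\begin{lemma}[Hashing preserves inner products]\label{lem:transfer}
For a regular hashing and every $y\in L^2(\Q)$:
\begin{description}[itemsep=0pt]
\item[Property I:] $\sum_b\|U_by\|_{\Q'}^2\le\|y\|^2$.
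\item[Property II:] Let $(h_i)$ be admissible, with $Y\le30k$. Suppose that the
frequencies of each $h_i$ lie in the $1$-core of a bin $b(i)$. Then
\[
 \Big|\sum_i\ip y{h_i}-\sum_i\ip{U_{b(i)}y}{h_i}_{\Q'}\Big|
 \le\|y\|\,\big(2\eps\sqrt{\mathcal M}+\negl\big).
\]
\end{description}
\end{lemma}
\begin{proof}
Extend $y$ by zero to $\R^d$. There $U_b$ is the Fourier multiplier $\mathcal G_b$, and
$\sum_b\mathcal G_b^2\le1$. Plancherel's theorem gives Property~I. Thus $U=(U_b)_b$ is a
contraction from $L^2(\Q)$ to $\bigoplus_bL^2(\Q')$.

Let $h=\sum_ih_i$ and $\wt h=(\sum_{i:b(i)=b}h_i)_b$. Then
$\|Uh-\wt h\|\le2m2^{-\ell}Y=\negl$. Lemma~\ref{lem:orth}, applied in each bin and then
to the whole family, gives
\[
 \|\wt h\|^2\ge(1-\eps^2)\mathcal M-\negl,\qquad\|h\|^2\le(1+\eps^2)\mathcal M+\negl .
\]
Since $0\preceq\mathrm{Id}-U^*U\preceq\mathrm{Id}$, we obtain
\[
 \|h-U^*Uh\|^2\le\|h\|^2-\|Uh\|^2\le2\eps^2\mathcal M+\negl .
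\]
Property~II follows from
$\ip yh-\ip{Uy}{\wt h}=\ip y{h-U^*Uh}+\ip{Uy}{Uh-\wt h}$.
\end{proof}

\section{Sparse recovery}\label{sec:rec}

Until Section~\ref{sec:final} we assume that $|x|\le1$ and $\sum_i|v_i|\le1$. In
particular $\|g\|\le2$. Write $x_i=v_ie_{f_i}$ for the true tones.

\subsection{Definitions and algorithm}

To avoid computing all pairwise distances, we use shifted grids as in \cite{c98}. Let
$\lambda=\eta/(4\sqrt d)$. Take the $d+1$ partitions of $\R^d$ into half-open cubes of
side $\lambda$, shifted by $\frac{j\lambda}{d+1}(1,\dots,1)$ for $0\le j\le d$. Two tones
\emph{conflict} if their frequencies share a cube in some partition. Conflicting tones
are within distance $\eta/4$. Tones at distance less than $\eta'\le\lambda/(d+1)$ always
conflict, because each coordinate separates them in at most one partition.

A set $S$ of tones is \emph{feasible} if it has at most $k$ members, no conflicts, and
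magnitudes at most $10$. Let $z_S$ be the sum of its members. The procedure below receives
a feasible set $S_0$ of \emph{old} tones, with residual $r=x-z_{S_0}$. The \emph{partner}
$\pi(w)$ of a tone $w$ is the old tone whose frequency is at distance less than $L$ from
that of $w$. It is unique if it exists, and otherwise we put $\pi(w)=0$.

\medskip\noindent{\bf Procedure \Improve$(S_0)$.}
\begin{enumerate}[itemsep=1pt]
\item Draw a hashing. If it is not regular, return $S_0$. Call an old tone \emph{clean}
if it lies in the $1$-core of a bin and no other old tone lies in that core.
\item For every bin $b$, run {\OneTone} on $U_bx$, after rescaling $\Q'$ to $\Q$. Use
$H=(2M+1)^m$ and $\delta'=2^{-\ell}$, and the same sample locations for all bins. The
\emph{new} tones of $b$ are the outputs that lie in the $2$-core of $b$ and have
magnitude at most $10$.
\item The \emph{moves} of $b$ are the functions $h=w-\pi(w)$ for its new tones $w$, and
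$h=-w$ for its clean old tone $w$, if it has one. Let $n_1$ bound the number of moves of
a bin. For each move of $b$, compute $\est(h)$ with
\begin{equation}\label{eq:est}
 |\est(h)-\ip{U_br}h_{\Q'}|\le\eps\,n_1^{-1/2}\|U_br\|_{\Q'}\|h\|+\negl .
\end{equation}
For each old tone $w$ that is not clean, set $\est(-w)=0$.
\item Set $\score(0)=0$, and
\begin{align*}
 \score(w)&=\|w\|^2-2\re\est(-w)&&\text{for old }w,\\
 \score(w)&=\score(\pi(w))+2\re\est(w-\pi(w))-\|w-\pi(w)\|^2&&\text{for new }w.
\end{align*}
\item Scan the old and new tones of positive score in decreasing order of score. Accept
each one that conflicts with no accepted tone, and stop after $k$ are accepted. Return
the accepted set $S_1$.
\end{enumerate}

\subsection{Sample complexity and running time}

Each sample location of {\OneTone} costs \eqref{eq:cost} and serves all bins at once.
There are at most $(2M+1)^m$ bins, and $n_1=\poly(\ell/\eps)$.

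In Line~3 we use fresh uniform points of $\Q'$, again shared by all bins. To evaluate
$U_br=U_bx-U_bz_{S_0}$, we subtract an old tone of frequency $f$ only from the at most
$3^m$ bins with $\|\Sigma f+\omega-b/B\|_\TT\le1/B$. This changes each $U_br$ by $\negl$
uniformly, and $3^mk\le B^m$. Every move satisfies $|h|\lesssim\sqrt d\,\|h\|$. So
Fact~\ref{fact:mom} gives \eqref{eq:est} from $\poly(d,\ell,1/\eps)$ points. We choose
the failure probabilities in Lines 2 and 3 so that they total at most $p$.

Partners and conflicts are found by looking up $d+1$ cubes in a search tree, and norms of
moves have closed forms. Thus one call of {\Improve} takes $\mathcal S$ samples and
$\mathcal S\cdot\mathcal E$ time, with $\mathcal S$ as in Theorem~\ref{thm:main}. Its
sample locations depend neither on $x$ nor on $S_0$.

\subsection{Performance guarantees}

\begin{lemma}[\Improve]\label{lem:improve}
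The set $S_1$ is feasible. With probability $1-O(p/\eps^2)$,
\[
 \|x-z_{S_1}\|^2\le(1+O(\eps))\|g\|^2+O(\eps)\|r\|^2+\negl .
\]
\end{lemma}

Call $i$ \emph{good} if $f_i$ is isolated among the true frequencies, and \emph{bad}
otherwise. An old tone that is isolated among the old tones is clean. By the Gram bound
after Lemma~\ref{lem:orth}, the sum of $|\wh r(f)|^2$ over the old frequencies is at most
$2\|r\|^2$. The functions $x_i-\pi(x_i)$, together with the negatives of the remaining
old tones, form an admissible family with sum $x^*-z_{S_0}=r-g$. So
$\sum_i\|x_i-\pi(x_i)\|^2\lesssim\|r\|^2+\|g\|^2+\negl$.

Lemma~\ref{lem:iso} and Markov's inequality now show that, with probability
$1-O(p/\eps^2)$,
\begin{equation}\label{eq:events}
 \sum_{f\text{ old, not clean}}|\wh r(f)|^2\le\eps^2\|r\|^2,\qquad
 \sum_{i\text{ bad}}\|x_i-\pi(x_i)\|^2\le\eps^2(\|r\|^2+\|g\|^2)+\negl .
\end{equation}
We assume \eqref{eq:events} below. We also assume that the hashing is regular, that
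\eqref{eq:est} holds, and that {\OneTone} succeeds for $w^*=x_i$ in the bin of each good
$i$. Let $\score(S)$ be the total score of a set $S$.

\begin{claim}[Scores predict the error]\label{cla:score}
Every feasible set $S$ of old and new tones satisfies
\[
 \|x-z_S\|^2=\|r\|^2+\score(S_0)-\score(S)
 \pm O(\eps)\big(\|r\|^2+\|x-z_S\|^2\big)\pm\negl .
\]
\end{claim}
\begin{proof}
Since $\eta'>2L$, the nonzero partners of the new members of $S$ are distinct and do not
belong to $S$. Form the family consisting of $w-\pi(w)$ for each new $w\in S$, and of
$-w$ for each old $w$ that is neither in $S$ nor one of these partners. This family
$(h_j)$ is admissible, has at most $2k$ members, and has $Y\le20k$. Its sum is
$h=z_S-z_{S_0}$. Let $\mathcal M$ be its mass. By the definition of the scores,
\begin{align*}
 \score(S_0)-\score(S)&=\mathcal M-2\re\sum_j\est(h_j),\\
 \|x-z_S\|^2-\|r\|^2&=\|h\|^2-2\re\sum_j\ip r{h_j}.
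\end{align*}
Lemma~\ref{lem:orth} gives $\|h\|^2=(1\pm\eps^2)\mathcal M\pm\negl$. It remains to
compare the two sums.

The members $-w$ with $w$ not clean have estimate zero. By \eqref{eq:events} and
Cauchy--Schwarz, they contribute at most $\eps\|r\|\sqrt{\mathcal M}$ to the second sum.
Every other member is a move of some bin $b(j)$, and its frequencies lie in the $1$-core
of that bin. By Lemma~\ref{lem:transfer}, replacing $\ip r{h_j}$ by
$\ip{U_{b(j)}r}{h_j}_{\Q'}$ for all of them costs $2\eps\|r\|\sqrt{\mathcal M}+\negl$.
Replacing these by $\est(h_j)$ costs at most
\[
 \eps\,n_1^{-1/2}\Big(\sum_j\|U_{b(j)}r\|_{\Q'}^2\Big)^{1/2}\sqrt{\mathcal M}+\negl
 \le\eps\|r\|\sqrt{\mathcal M}+\negl,
\]
where we used that each bin has at most $n_1$ moves, and Property~I of
Lemma~\ref{lem:transfer}. Finally,
$\mathcal M\le2\|h\|^2+\negl\le4\|r\|^2+4\|x-z_S\|^2+\negl$.
\end{proof}

\begin{claim}[A good set exists]\label{cla:exist}
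There is a feasible set $S^\dagger$ of old and new tones, with pairwise frequency
distances above $\eta/2$, such that
$\|x-z_{S^\dagger}\|^2\le(1+O(\eps))\|g\|^2+O(\eps)\|r\|^2+\negl$.
\end{claim}
\begin{proof}
For bad $i$, put $w_i=\pi(x_i)$. For good $i$, let $b(i)$ be its bin, and put
$g_i=U_{b(i)}g$ and $\mu_i=\|g_i\|_{\Q'}$. These bins are distinct, so
$\sum_i\mu_i^2\le\|g\|^2$. Isolation gives $U_{b(i)}x=x_i+g_i+\negl$ uniformly on $\Q'$.
Let $w_i$ be the tone, or zero, given by Theorem~\ref{thm:one} for $w^*=x_i$. With
$h_i=w_i-x_i$, we have
\begin{equation}\label{eq:bin}
 \|g_i-h_i\|_{\Q'}\le(1+\eps)\mu_i+\negl,\qquad\text{and so}\qquad
 \|h_i\|_{\Q'}\le3\mu_i+\negl .
\end{equation}
As $|v_i|\le1$ and $\mu_i\le2$, the magnitude of $w_i$ is at most $10$. If $w_i\ne0$, its
frequency is within $O(\eps^{-2})\le L$ of $f_i$, hence in the $2$-core of $b(i)$. So it
is a new tone.

Let $S^\dagger$ consist of the nonzero $w_i$, for good and bad $i$. Its frequencies have
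pairwise distances at least $\eta-2L>\eta/2$. Write
$z_{S^\dagger}-x^*=h^{\rm good}+h^{\rm bad}$, by splitting $\sum_i(w_i-x_i)$. Both parts
are sums of admissible families.

By Lemma~\ref{lem:orth} and \eqref{eq:bin}, the good family has mass
$O(\|g\|^2)+\negl$. Therefore
\begin{align*}
 \|g-h^{\rm good}\|^2
 &\le\|g\|^2+\sum_{i\text{ good}}\big(\|h_i\|_{\Q'}^2-2\re\ip{g_i}{h_i}_{\Q'}\big)
   +O(\eps)\|g\|^2+\negl\\
 &=\|g\|^2+\sum_{i\text{ good}}\big(\|g_i-h_i\|_{\Q'}^2-\mu_i^2\big)
   +O(\eps)\|g\|^2+\negl\\
 &\le(1+O(\eps))\|g\|^2+\negl,
\end{align*}
where the first step uses Lemmas~\ref{lem:orth} and~\ref{lem:transfer}, and the last step
uses \eqref{eq:bin}. By Lemma~\ref{lem:orth} and \eqref{eq:events},
$\|h^{\rm bad}\|\lesssim\eps(\|r\|+\|g\|)+\negl$. The triangle inequality proves the
claim.
\end{proof}

\begin{claim}[Greedy selection]\label{cla:greedy}
$\score(S_1)\ge\score(S^\dagger)$.
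\end{claim}
\begin{proof}
Fix $s>0$. It suffices to show that $S_1$ has at least as many members of score at least
$s$ as $S^\dagger$ has, and then to integrate over $s$. This is clear if $S_1$ has $k$
such members. Otherwise Line~5 examined every tone of score at least $s$. Each such
member of $S^\dagger$ was either accepted, or is within $\eta/4$ of an accepted tone of
score at least $s$. No tone is within $\eta/4$ of two members of $S^\dagger$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Feasibility holds by construction. Apply Claim~\ref{cla:score} to $S_1$ and to
$S^\dagger$, and use Claim~\ref{cla:greedy}. This gives
\[
 (1-O(\eps))\|x-z_{S_1}\|^2\le(1+O(\eps))\|x-z_{S^\dagger}\|^2+O(\eps)\|r\|^2+\negl .
\]
Claim~\ref{cla:exist} completes the proof.
\end{proof}

Starting from the empty set, we apply {\Improve} $\ell$ times with independent
randomness. All calls succeed with probability $1-O(\ell p/\eps^2)\ge0.95$, since $c_1$
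is small. The first residual has norm at most $1$, and the coefficient $O(\eps)$ of
$\|r\|^2$ is at most $1/2$. So the sum $z$ of the final set satisfies
\begin{equation}\label{eq:bounded}
 \|x-z\|^2\le(1+O(\eps))\|g\|^2+\negl .
\end{equation}

\subsection{Main result}\label{sec:final}

It remains to remove the assumptions $|x|\le1$ and $\sum_i|v_i|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tone}]
Let $\theta=\eps^2/(kd)$. Take $n=\lceil100/\theta\rceil$ uniform samples, and let $H_0$
be the largest modulus seen. The set $\Omega=\{|x|>H_0\}$ has expected measure at most
$1/(n+1)$, and $\E H_0^2\le n\|x\|^2$. So with probability $0.98$, the measure of
$\Omega$ is at most $\theta$ and $H_0^2\le100n\|x\|^2$. Put $H=6\sqrt kH_0$. By the Gram
bound, $\|x\|^2\lesssim\|g\|^2+\sum_i|v_i|^2\le\N^2/\delta$. For large $C_1$, every
$\negl$ term below therefore satisfies
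\begin{equation}\label{eq:negl}
 \negl\cdot H^2\le\eps\,\N^2 .
\end{equation}

The Gram bound also gives $|x^*|\le\sum_i|v_i|\le\sqrt{2k}\,\|x^*\|$. Suppose first that
$\|x^*\|>4H_0$. Splitting the integral according to $\Omega$ gives
$|\ip x{x^*}|\le\|x^*\|^2/4+\sqrt{2k\theta}\,\|x\|\|x^*\|$. Hence
\[
 \|g\|^2\ge\|x\|^2+\|x^*\|^2/2-2\sqrt{2k\theta}\,\|x\|\|x^*\|\ge(1-4k\theta)\|x\|^2 .
\]
In this case we replace $(x^*,g)$ by $(0,x)$ in the analysis. This multiplies $\|g\|^2$
by at most $1+O(\eps^2)$. We may thus assume that $\|x^*\|\le4H_0$, and so
$\sum_i|v_i|\le H$. If $H=0$, the algorithm outputs zero, which is correct.

Otherwise, let $\bar x(t)$ be the point nearest to $x(t)$ in the disc of radius $H$. This
disc contains $x^*(t)$. So $\bar g=\bar x-x^*$ satisfies $|\bar g|\le|g|$, and
$|x-\bar x|\le|g|\mathbf 1_\Omega$. We run the algorithm above on $\bar x/H$, and let
$x'$ be $H$ times its output. By \eqref{eq:bounded} and \eqref{eq:negl},
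\[
 \|\bar x-x'\|^2\le\|\bar g\|^2+O(\eps)\N^2,\qquad\text{and so}\qquad
 \|x^*-x'\|\lesssim\N .
\]
Pair each true tone with its partner in $x'$. This writes $x^*-x'$ as the sum of an
admissible family with at most $2k$ members. By Lemma~\ref{lem:orth} and
\eqref{eq:negl}, its mass is $O(\N^2)$. Fact~\ref{fact:tones}(c) then gives
$|x^*-x'|\lesssim\sqrt{kd}\,\N$ on $\Q$. Consequently,
\begin{align*}
 \|x-x'\|^2-\|g\|^2
 &=\|\bar x-x'\|^2-\|\bar g\|^2+2\re\ip{x-\bar x}{x^*-x'}\\
 &\le O(\eps)\N^2+O\big(\|g\|\sqrt\theta\cdot\sqrt{kd}\,\N\big)=O(\eps)\N^2 .
\end{align*}
Rescaling $\eps$ proves the theorem. The extra $n$ samples and the $\ell$ repetitions fit
in the stated bounds.

For the corollary, return to the original $x^*$. We have $\|x^*-x'\|\le3\N$. The same
pairing and Lemma~\ref{lem:orth} give $\sum_i\|x_i-\pi(x_i)\|^2\lesssim\N^2$. If
$|v_i|\ge C\N$, then $\pi(x_i)\ne0$, and Fact~\ref{fact:tones}(c) gives both estimates.
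Here the phases of $v_i$ and $v_i'$ are measured at the center of the window, as in our
normalization.
\end{proof}

\section{Hardness}\label{sec:hard}

This section proves Theorem~\ref{thm:hard}. The randomized Exponential Time Hypothesis,
together with the sparsification lemma \cite{ipz01}, rules out randomized algorithms that
decide 3-SAT on $m$ clauses in time $2^{o(m)}$. Let $\alpha(\mathsf G)$ denote the
independence number of a graph $\mathsf G$. We use two known results.

\begin{fact}[\cite{d07}, with the linear-size reductions of \cite{py91}]\label{fact:pcp}
There is a constant $c_2>0$ and a polynomial-time reduction that maps a 3-CNF formula
with $m$ clauses to a graph $\mathsf G$ with $n=m\poly(\log m)$ vertices and $O(n)$
edges, and to an integer $a\le n$. If the formula is satisfiable, then
$\alpha(\mathsf G)\ge a$. Otherwise $\alpha(\mathsf G)\le(1-c_2)a$.
\end{fact}

\begin{fact}[\cite{ms65}]\label{fact:ms}
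If $\mathsf G$ has edge set $E$, then the minimum of
$\sum_iy_i^2+2\sum_{\{i,j\}\in E}y_iy_j$ over probability vectors $y$ is
$1/\alpha(\mathsf G)$.
\end{fact}

\subsection{A Gaussian instance}

Let $\mathsf H_0=1$, $\mathsf H_2(z)=z^2-1$ and $\mathsf H_4(z)=z^4-6z^2+3$. For a
standard Gaussian $z$, these Hermite polynomials satisfy
$\E[\mathsf H_l(z)e^{-\ii\mu z}]=(-\ii\mu)^le^{-\mu^2/2}$. Given a graph as in
Fact~\ref{fact:pcp}, define
\[
 q(z)=-\sum_i\mathsf H_2(z_i)-\frac18\sum_i\mathsf H_4(z_i)
 -\frac14\sum_{\{i,j\}\in E}\mathsf H_2(z_i)\mathsf H_2(z_j).
\]
For a standard Gaussian vector $z\in\R^n$, orthogonality gives $\E q(z)^2=O(n)$, and
\[
 \Psi(\mu):=\E\big[q(z)e^{-\ii\mu^\top z}\big]
 =e^{-\|\mu\|_2^2/2}\Big(\sum_i\mu_i^2-\frac18\sum_i\mu_i^4
 -\frac14\sum_{\{i,j\}\in E}\mu_i^2\mu_j^2\Big).
\]

\begin{claim}\label{cla:gauss}
For $\alpha\ge1$, let $\mathsf M(\alpha)=\max_{s\ge0}e^{-s/2}(s-s^2/(8\alpha))$. Then
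$\max|\Psi|=\mathsf M(\alpha(\mathsf G))\in[0.55,1]$, and the maximum is attained with
$\|\mu\|_2\le2$. If $\alpha'>\alpha$, then
$\mathsf M(\alpha')-\mathsf M(\alpha)\gtrsim1/\alpha-1/\alpha'$.
\end{claim}
\begin{proof}
Write $\mu_i^2=sy_i$, with $y$ a probability vector. Then
$\Psi=e^{-s/2}(s-s^2\lambda/8)$, where $\lambda\in[1/\alpha(\mathsf G),1]$ is the value
of the form in Fact~\ref{fact:ms}. So $\max\Psi=\mathsf M(\alpha(\mathsf G))$. Taking
$s=2$ shows that $\mathsf M(\alpha)\ge1.5/e>0.55$. A negative value of $\Psi$ needs
$s>8$, and then $|\Psi|\le8e^{-4}<0.15$.

A maximizing $s$ has $se^{-s/2}\ge0.55$. Hence $0.55\le s\le4$ and $s^2e^{-s/2}\ge0.3$.
Substituting the maximizer for $\alpha$ into the expression for $\alpha'$ gives the last
assertion.
\end{proof}

\subsection{Transfer to the cube}

We replace each Gaussian by $\mathsf Z=N^{-1/2}\sum_{j\le N}\phi(t_j)$, where $N$ is
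large. We must check that frequencies with large coordinates gain nothing from this.

\begin{lemma}[One block]\label{lem:block}
For every $f\in\R^N$ there are $\mu\in\R$ and $\varrho\in[-1,1]$ such that
\[
 \ip{\mathsf H_l(\mathsf Z)}{e_f}=\varrho\,(-\ii\mu)^le^{-\mu^2/2}+O(N^{-1/10})
 \qquad\text{for }l\in\{0,2,4\}.
\]
Conversely, every $\mu\in[-2,2]$ arises with $\varrho=1$ from some $f\in[-1,1]^N$.
\end{lemma}
\begin{proof}
Let $s=D(f,0)^2$. Suppose that $s\ge N^{1/10}$. The polynomial $\mathsf H_l(\mathsf Z)$
has $O(N^4)$ monomials with bounded coefficients, and each involves at most four
variables. By Fact~\ref{fact:tones}(a), the other variables contribute a factor of
modulus at most $e^{4-s}$. We can take $\varrho=0$.

Suppose that $s<N^{1/10}$. The set $J=\{j:|f_j|>N^{-1/5}\}$ has at most $\sqrt N$
elements. Inside $\mathsf Z$ only, replace the variables indexed by $J$ with independent
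copies. This changes $\mathsf Z$ by $O(N^{-1/4})$ in $L^2$. Since $\mathsf Z$ has bounded
moments, it changes $\mathsf H_l(\mathsf Z)$ by $O(N^{-1/4})$ in $L^1$. Up to this error,
the inner product equals
\[
 \prod_{j\in J}\sinc f_j\cdot\ip{\mathsf H_l(\mathsf Z)}{e_{f'}},
\]
where $f'$ is $f$ with its coordinates in $J$ set to zero.

Next replace the $t_j$, one at a time, by Gaussians with the same mean and variance. The
third derivative of $\mathsf H_l(\mathsf Z)\ov{e_{f'}}$ in $t_j$ is
$O((N^{-1/2}+|f_j'|)^3(1+\mathsf Z^4))$. By Taylor's formula, the total change is
\[
 O\Big(N^{-1/2}+\sum_j|f_j'|^3\Big)=O(N^{-1/2}+N^{-1/5}s)=O(N^{-1/10}).
\]
For Gaussian $t$, we can write $2\pi f'^\top t$ as $\mu\mathsf Z$ plus an independent
centered Gaussian. The latter contributes a factor in $(0,1]$ that does not depend on
$l$. This proves the first assertion.

For the converse, take all $f_j$ equal to $\mu\sqrt{12/N}/(2\pi)$. Then $s=O(1)$, the set
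$J$ is empty, and $2\pi f^\top t=\mu\mathsf Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $N=n^{40}$ and $d=nN$. Let $x=q(\mathsf Z_1,\dots,\mathsf Z_n)$, where the
$\mathsf Z_i$ use disjoint blocks of $N$ variables. The first eight moments of
$\mathsf Z$ are within $O(1/N)$ of the Gaussian ones, so $\|x\|^2=O(n)$.

The value $\wh x(f)$ is a sum of $O(n)$ products, each with one factor per block. The
factors with $l=0$ have modulus at most one. Each product has at most two other factors,
and these are bounded. So Lemma~\ref{lem:block} gives
$\wh x(f)=(\prod_i\varrho_i)\Psi(\mu)+O(n^{-2})$. By Claim~\ref{cla:gauss}, the maxima of
$|\wh x|^2$ over $\R^d$ and over $[-1,1]^d$ are both
$\mathsf M(\alpha(\mathsf G))^2\pm O(n^{-2})$.

Let $f^*$ attain the second maximum, and take $x^*=\wh x(f^*)e_{f^*}$. If an output
$v'e_{f'}$ has ratio $1+\eps$ with $\delta=\eps$, then
\[
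 \|x\|^2-|\wh x(f')|^2\le\|x-v'e_{f'}\|^2
 \le(1+\eps)\big(\|x\|^2-(1-\eps)|\wh x(f^*)|^2\big).
\]
Therefore $|\wh x(f')|^2=\mathsf M(\alpha(\mathsf G))^2\pm O(\eps n+n^{-2})$. We can
compute $\wh x(f')$ to inverse polynomial accuracy in polynomial time, because $x$ has
polynomially many monomials.

By Claim~\ref{cla:gauss}, the values of $\mathsf M(\alpha(\mathsf G))^2$ in the two cases
of Fact~\ref{fact:pcp} differ by $\Omega(1/n)$. Hence $\eps=c_3n^{-2}$, for a small
constant $c_3$, suffices to decide satisfiability. A running time of $\poly(d/\eps)$ is
then $\poly(m)$. A running time of $\poly(d)\cdot2^{\eps^{-1/2+c}}$ is
$\poly(n)\cdot2^{O(n^{1-2c})}=2^{o(m)}$.
\end{proof}

\section{Conclusion and future directions}\label{sec:con}

Separated off-grid tones can be fitted within $1+\eps$ times the noise level in every
dimension. The number of samples is almost linear in $k$ and polynomial in $d$ and
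$1/\eps$. The running time has an extra factor that depends only on $\eps$, and in high
dimension this factor must be exponential under the randomized Exponential Time
Hypothesis.

\medskip\noindent{\bf The exponent.}
Is the optimal factor closer to $2^{\eps^{-1/2}}$ or to $2^{\eps^{-1}}$? An improvement
in Theorem~\ref{thm:peaks} would carry over to $k$ tones.

\medskip\noindent{\bf Duration.}
Our reduction makes the tones nearly orthogonal, which takes a duration that grows with
$1/\eps$. It would be interesting to reach the ratio $1+\eps$ as quickly when the tones
are only well conditioned.

\medskip\noindent{\bf Other windows.}
The structure theorem uses the product form of the cube. We do not know whether an
efficient approximation scheme exists for a general convex window.

\begin{thebibliography}{CCSW26}\small
\bibitem[AGS03]{ags03} A. Akavia, S. Goldwasser and S. Safra. Proving hard-core
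predicates using list decoding. \emph{FOCS}, 2003.
\bibitem[BBK+25]{bbk25} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu,
R. O'Donnell and E. Tang. Learning the closest product state. \emph{STOC}, 2025.
arXiv:2411.04283.
\bibitem[CC26]{cc26} C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic
learning of matrix product states and tree tensor networks. arXiv:2609.30148.
\bibitem[CCSW26]{ccsw26} D. Cai, X. Chen, X. Shao and Y. Wang. Improved algorithms for
learning Fourier-sparse signals. arXiv:2608.06385.
\bibitem[CF14]{cf14} E. Cand\`es and C. Fernandez-Granda. Towards a mathematical theory
of super-resolution. \emph{Comm. Pure Appl. Math.} 67, 2014.
\bibitem[Cha98]{c98} T. M. Chan. Approximate nearest neighbor queries revisited.
\emph{Discrete Comput. Geom.} 20, 1998.
\bibitem[Che21]{c21} L. Chen. A high-dimensional sparse Fourier transform in the
continuous setting. arXiv:2102.10939.
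\bibitem[CKPS16]{ckps16} X. Chen, D. Kane, E. Price and Z. Song. Fourier-sparse
interpolation without a frequency gap. \emph{FOCS}, 2016.
\bibitem[CM21]{cm21} S. Chen and A. Moitra. Algorithmic foundations for the diffraction
limit. \emph{STOC}, 2021.
\bibitem[CP19]{cp19} X. Chen and E. Price. Active regression via linear-sample
sparsification. \emph{COLT}, 2019.
\bibitem[Din07]{d07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54,
2007.
\bibitem[DKK+24]{dkk24} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis.
Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.
arXiv:2312.16616.
\bibitem[Eke74]{e74} I. Ekeland. On the variational principle. \emph{J. Math. Anal.
Appl.} 47, 1974.
\bibitem[GL89]{gl89} O. Goldreich and L. Levin. A hard-core predicate for all one-way
functions. \emph{STOC}, 1989.
\bibitem[GSS+22]{gss22} Y. Gao, Z. Song, B. Sun, O. Weinstein and R. Zhang. Improved
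reconstruction for Fourier-sparse signals. arXiv:2205.00658.
\bibitem[HIKP12]{hikp12} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal
sparse Fourier transform. \emph{STOC}, 2012.
\bibitem[HK15]{hk15} Q. Huang and S. Kakade. Super-resolution off the grid.
\emph{NIPS}, 2015.
\bibitem[IK14]{ik14} P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any
constant dimension. \emph{FOCS}, 2014.
\bibitem[Ing36]{i36} A. E. Ingham. Some trigonometrical inequalities with applications to
the theory of series. \emph{Math. Z.} 41, 1936.
\bibitem[IPZ01]{ipz01} R. Impagliazzo, R. Paturi and F. Zane. Which problems have
strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem[JLS23]{jls23} Y. Jin, D. Liu and Z. Song. Super-resolution and robust sparse
continuous Fourier transform in any constant dimension: nearly linear time and sample
complexity. \emph{SODA}, 2023. arXiv:2005.06156.
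\bibitem[Kap16]{k16} M. Kapralov. Sparse Fourier transform in any constant dimension with
nearly-optimal sample complexity in sublinear time. \emph{STOC}, 2016.
\bibitem[KKLZ26]{kklz26} A. Kalavasis, P. Kothari, S. Li and M. Zampetakis. Learning
mixture models via efficient high-dimensional sparse Fourier transforms.
arXiv:2601.05157.
\bibitem[KM93]{km93} E. Kushilevitz and Y. Mansour. Learning decision trees using the
Fourier spectrum. \emph{SIAM J. Comput.} 22, 1993.
\bibitem[Moi15]{m15} A. Moitra. Super-resolution, extremal functions and the condition
number of Vandermonde matrices. \emph{STOC}, 2015.
\bibitem[MS65]{ms65} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a
theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem[PS15]{ps15} E. Price and Z. Song. A robust sparse Fourier transform in the
continuous setting. \emph{FOCS}, 2015.
\bibitem[PY91]{py91} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and
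complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\end{document}
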